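# Minimax rates and adaptive composite quantile estimation for single-index models with non-regular errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Composite quantile regression is used in single-index models because it is meant to be efficient whatever the error distribution. We determine, up to logarithmic factors, how accurate an estimator can be for a given error density $f$. Let $H(t)$ be the Hellinger distance between $f$ and its shift by $t$, let the link have smoothness $s>1$, and let $r_n$ be the smallest solution of $nr^{1/s}H(r)^2=1$. We assume a fixed dimension, errors independent of the covariates, a non-constant link, and a design density that is positive and $1/2$-Hölder on a ball. We also assume that $H(t)^2/t$ is increasing on $(0,1]$ up to a constant factor, which allows jumps, asymmetry and heavy tails. The minimax rate is then $r_n$ for the regression function (in the interior, up to an additive constant) and $r_n^{1+1/(2s)}$ for the index. One estimator attains both rates without knowing $f$ or $s$, provided that the shift likelihood ratios of $f$ cross each level a bounded number of times and the tails decay at some polynomial rate. This covers all log-concave and Student densities. For $s>2$, unimodality cannot replace the crossing condition.

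*Keywords:* Single-index model; Composite quantile regression; Non-regular errors; Adaptive estimation.

*MSC:* 62G08; 62G20; 62C20.

## 1. Introduction

Single-index models let a response depend on many covariates through one unknown direction and one unknown curve. We observe $n$ independent copies of $(X,Y)$, where

$$Y=m_0(X)+\varepsilon,\qquad m_0(x)=g_0(x^\top\gamma_0). \tag{1.1}$$

Here $X\in\mathbb R^p$ with $p\ge2$ fixed, $\|\gamma_0\|=1$, the link $g_0$ has Hölder smoothness $s>1$, and $\varepsilon$ is independent of $X$ with density $f$. The sign of $\gamma_0$ is not identified. Neither is the level of $g_0$ when $f$ is unknown and uncentred. We therefore use the losses

$$d(\gamma,\gamma_0)=\min_\pm\|\gamma\pm\gamma_0\|,\qquad \|m-m_0\|_{\rm osc}=\sup_{\|x\|\le1/2}(m-m_0)-\inf_{\|x\|\le1/2}(m-m_0).$$

Härdle et al. (1993) estimated $\gamma_0$ at the root-$n$ rate by least squares. Zou and Yuan (2008) introduced composite quantile regression (CQR) to retain efficiency under non-normal errors, and Jiang et al. (2012) carried it to model (1.1). Jiang and Yu (2020) proposed non-iterative and divide-and-conquer versions. This literature compares variance constants at the rate $n^{-1/2}$. Yet two of the three error laws in the first simulation of Jiang and Yu, the uniform and $\chi^2(3)$, have infinite Fisher information. Two questions thus come before any comparison of constants. What is the best rate for a given error law? Can it be reached when that law is unknown?

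For a location parameter the benchmark is the solution of $nH(t)^2=1$, where

$$H(t)^2=H_f(t)^2=\int\big\{\sqrt{f(y+t)}-\sqrt{f(y)}\big\}^2dy;$$

see Ibragimov and Has'minskii (1981). Kao et al. (2024) obtained adaptive rates by selecting the power of the loss. Compton and Valiant (2025) attained the benchmark, up to logarithms, for symmetric mixtures of boundedly many log-concave densities. They also showed that it is not attainable over all symmetric unimodal densities. Wang and Gao (2026) obtained adaptation without logarithmic loss for symmetric log-concave densities, and Compton and Schramm (2026) treated linear regression with such errors. These adaptation results concern finite-dimensional models with symmetric errors.

For a regression curve, Baraud et al. (2017) gave Hellinger-based upper bounds that allow non-regular errors. Jirak et al. (2014) obtained adaptive rates for one-sided errors with power behaviour at the endpoint. Reiß and Selk (2017) found the rate $n^{-(s+1/2)/(s+1)}$ for linear functionals of a boundary curve. We know of no result that gives the optimal rate for an index as a function of a general error density.

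Our answer is expressed through

$$r_n=\inf\{r>0:\ nr^{1/s}H(r)^2\ge1\},\qquad \theta_n=r_n^{\,1+1/(2s)}. \tag{1.2}$$

The first quantity is the familiar balance of entropy and information (Birgé, 1983). Our main concern is the second. Assuming a non-constant link and a design density that is positive and $1/2$-Hölder on a ball, we prove the following.

(1) If $H(t)^2/t$ is increasing on $(0,1]$ up to a constant factor, the minimax rates for $m_0$ and $\gamma_0$ are $r_n$ and $\theta_n$, up to logarithms. The lower bounds hold for each such $f$ separately, with $f$ known.

(2) Under an additional crossing condition and a weak tail bound, one multiscale composite quantile (MCQ) estimator attains both rates, up to logarithms, without knowing $f$ or $s$. Symmetry and a finite mean are not needed. The result is uniform over all centred log-concave densities of a given variance.

(3) If $s>2$ and unimodality replaces the crossing condition, every estimator loses a power of $n$ for some error density.

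Section 2 presents the MCQ method and the minimax rates. Section 3 treats unknown error distributions, Section 4 gives examples, and Section 5 concludes. The conditions and all proofs are in the Appendix.

## 2. MCQ method for single-index models

The conditions involve fixed numbers $1<s_0\le s_1$, with $s\in[s_0,s_1]$, and an integer bound $A$. The estimator may use these three numbers. Constants $c,C>0$ depend only on $(p,s_0,s_1,A)$, and $n$ is assumed to exceed such a constant. Write $\ell=\log n$.

### 2.1. MCQ method

Let $\kappa_\sigma(y)=e^{-|y|/\sigma}/(2\sigma)$. For a Borel set $S\subset\mathbb R$ define the score

$$\psi_{S,\sigma}(y)=\int_S\kappa_\sigma(z-y)\,dz .$$

When $S$ is an interval, this is a difference of two smoothed quantile scores, up to a constant. Let $\mathcal T$ be a finite family of scores. Let $\Gamma=-\Gamma$ be an $n^{-3}$-net of the unit sphere with at most $Cn^{3p}$ points. Split the sample into two halves.

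**Step 2.1 (Residual comparisons).** For $\gamma\in\Gamma$, a *$\gamma$-cell* is a set

$$B=\{x:\ |(x-x_B)^\top\gamma|\le h,\ \|x-x_B\|\le\eta\},$$

where $x_B\in n^{-3}\mathbb Z^p$, $\|x_B\|\le1/2$, and $h\le\eta$ are powers of two in $[n^{-2},1/4]$. Let $N_B$ count the first-half observations in $B$, and let $M_B(\psi)$ be their average of $\psi\{Y_i-g(X_i^\top\gamma)\}$. Call $(\gamma,g)$ *admissible* if

$$\big|\sqrt{M_B(\psi)}-\sqrt{M_{B'}(\psi)}\big|\le \frac{\ell}{\sqrt{\min(N_B,N_{B'})}} \tag{2.1}$$

for all $\psi\in\mathcal T$ and all $\gamma$-cells $B,B'$ that contain data.

**Step 2.2 (Estimation of $m_0$).** Find the largest $\tilde s\in\{s_0+j/\ell:j\ge0\}\cap[s_0,s_1]$ for which an admissible pair with Hölder norm $\|g\|_{\tilde s}\le2A$ exists. Take such a pair $(\tilde\gamma,\tilde g)$ and put $\hat m(x)=\tilde g(x^\top\tilde\gamma)$.

**Step 2.3 (Matched pairs).** For each $\gamma\in\Gamma$ with $\|\gamma-\tilde\gamma\|\le\ell^{-4}$, compute on the second half

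$$U_i=X_i^\top\gamma,\qquad Z_i=X_i-U_i\gamma,\qquad W_i=Y_i-\tilde g(U_i).$$

Keep the observations with $|U_i|\le1/2$ and $\|Z_i\|\le1/2$. Sort them by $U_i$ and form disjoint pairs of neighbours. For $\psi\in\mathcal T$ and a run $J$ of consecutive pairs, let

$$T=\sum_{(i,j)\in J}\{\psi(W_i)-\psi(W_j)\}(Z_i-Z_j),\qquad V=\sum_{(i,j)\in J}\{\psi(W_i)-\psi(W_j)\}^2 .$$

**Step 2.4 (Estimation of $\gamma_0$).** Let $\hat\Gamma$ consist of those $\gamma$ for which $\|T\|\le\ell\sqrt V$ for every $\psi$ and $J$. Take any $\hat\gamma\in\hat\Gamma$.

If a required set is empty, the output is arbitrary. The candidates in Step 2.2, restricted to $[-1,1]$, form a compact set, and the constraints are closed. A measurable selection therefore exists.

**Remark 2.1:** Choosing the smoothest fit with acceptable residuals follows Davies and Kovac (2001), and differencing neighbours follows Yatchew (1997). At the true index, $W_i$ is conditionally independent of $Z_i$ given $U_i$, whatever the error in $\tilde g$. This is why $\hat\gamma$ can be more accurate than $\hat m$.

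### 2.2. Asymptotic properties

Let $\mathcal R$ be the set of powers of two in $[n^{-1},\ell^{-3}]$. When $f$ is known, Lemma 2 provides a score $\psi_R$ for each $R\in\mathcal R$, and we use

$$\mathcal T_f=\{\psi_R(\cdot-a):\ R\in\mathcal R,\ a\in n^{-4}\mathbb Z,\ |a|\le4A\}.$$

**Theorem 2.1.** Suppose that the design, the link and the error density satisfy Conditions **C1–C3** in the Appendix. With probability at least $1-C/n$, the MCQ estimator based on $\mathcal T_f$ satisfies

$$\|\hat m-m_0\|_{\rm osc}\le2r_n\log^6n,\qquad d(\hat\gamma,\gamma_0)\le2\theta_n\log^6n. \tag{2.2}$$

**Theorem 2.2.** Let $X$ be uniform on the unit ball, and let $f$ be any density satisfying **C3**. For all estimators $\check m$ and $\check\gamma$, which may depend on $f$ and $s$,

$$\sup P\{\|\check m-m_0\|_{\rm osc}\ge cr_n\}\ge\tfrac14,\qquad \sup P\{d(\check\gamma,\gamma_0)\ge c\theta_n/\log n\}\ge\tfrac14,$$

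where the suprema are over unit vectors $\gamma_0$ and links satisfying **C2**.

**Remark 2.2:** The index axis contains about $r_n^{-1/s}$ windows in which the link is uncertain by $r_n$. Each window determines the direction to within about $r_n$, and averaging over windows gives $\theta_n$. Theorem 2.2 shows that the sharp features of $f$ allow no essential improvement on this averaging. Its proof rests on a bound for the Fisher information of a convolution in terms of the Hellinger moduli of the two factors (Lemma 4).

### 2.3. Comparison with the root-$n$ and parametric rates

Suppose that $H(t)^2\asymp t^\alpha$ as $t\downarrow0$, with $1\le\alpha\le2$. Then **C3** holds for some $A$, and

$$r_n\asymp n^{-s/(\alpha s+1)},\qquad \theta_n\asymp n^{-(2s+1)/(2\alpha s+2)}. \tag{2.3}$$

For $\alpha=2$ the index rate is $n^{-1/2}$ for every $s$. For $\alpha<2$ it is polynomially faster than $n^{-1/2}$ and polynomially slower than the parametric rate $n^{-1/\alpha}$. Within this range, an unknown link is free of polynomial cost only when $\alpha=2$. For $\alpha=1$ the exponent agrees with that of Reiß and Selk (2017) for boundary functionals.

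## 3. MCQ method for unknown error distributions

### 3.1. Adaptive MCQ method

We run the same four steps with the family

$$\mathcal T_0=\{\psi_{I,\ell^2R}:\ R\in\mathcal R,\ I\text{ an interval with endpoints in }n^{-4}\mathbb Z\cap[-n^{4A},n^{4A}]\}.$$

This family depends on neither $f$ nor $s$. The error density is never estimated.

### 3.2. Rates of the resulting estimator

**Theorem 3.1.** Suppose that **C1–C3** and the crossing and tail condition **C4** hold. With probability at least $1-C/n$, the MCQ estimator based on $\mathcal T_0$ satisfies (2.2). On the same event,

$$\min_{\gamma\in\hat\Gamma}d(\gamma,\gamma_0)\le n^{-3},\qquad \max_{\gamma\in\hat\Gamma}d(\gamma,\gamma_0)\le2\theta_n\log^6n .$$

**Remark 3.1:** The $n^{-3}$-neighbourhood of $\hat\Gamma$ is therefore a confidence set with uniform coverage under **C1–C4**. Its diameter adapts to both $f$ and $s$, up to logarithms.

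### 3.3. A limit to adaptation

**Theorem 3.2.** Let $s>2$, let $X$ be uniform on the unit ball, and let $A$ be sufficiently large. There is a family $\mathcal F_n$ of unimodal densities, satisfying **C3** and the tail bound in **C4**, for each of which

$$r_n\le Cn^{-3s/(5s+5)},\qquad \theta_n\le Cn^{-3(2s+1)/(10s+10)}.$$

Nevertheless, all estimators that do not depend on $f\in\mathcal F_n$ satisfy

$$\sup P\{\|\check m-m_0\|_{\rm osc}\ge cn^{-s/(2s+1)}\}\ge\tfrac14,\qquad \sup P\{d(\check\gamma,\gamma_0)\ge cn^{-1/2}\}\ge\tfrac14,$$

where the suprema are over $f\in\mathcal F_n$, unit vectors $\gamma_0$ and links satisfying **C2**.

Both gaps are powers of $n$ because $s>2$. The random staircases in the proof follow the idea of Compton and Valiant (2025) for location estimation.

## 4. Examples

**Proposition 4.1.** Every log-concave density with mean zero satisfies **C3** and **C4**, with $A$ depending only on its variance.

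Many other densities qualify. A density with finite Fisher information has $H(t)\asymp t$ on $(0,1]$, so it satisfies **C3**. For a Student density, $f(y+t)-bf(y)$ has the sign of a quadratic polynomial. For a finite normal mixture with common variance, it has the sign of an exponential sum with boundedly many terms. Hence **C4** holds in both cases. Pareto densities also satisfy both conditions, with $\alpha=1$.

Table 1 evaluates (2.3) at $s=2$. It includes all four error laws used in the simulations of Jiang and Yu (2020).

**Table 1.** Optimal rates for $s=2$, up to logarithmic factors.

| Error law | $H(t)^2$ | Regression function | Index | Parametric benchmark |
|---|---|---|---|---|
| Normal, $t_3$, Cauchy | $t^2$ | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\chi^2(3)$ | $t^{3/2}$ | $n^{-1/2}$ | $n^{-5/8}$ | $n^{-2/3}$ |
| Uniform, exponential, Pareto | $t$ | $n^{-2/3}$ | $n^{-5/6}$ | $n^{-1}$ |

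In the last two rows, any index estimator with a non-degenerate root-$n$ limit is slower than the adaptive MCQ estimator by a power of $n$.

## 5. Conclusion

Under **C1–C3**, one equation determines both minimax rates up to logarithms: the index error is the regression error raised to the power $1+1/(2s)$. Under **C4**, quantile scores taken over all levels and scales reach these rates without knowledge of the error law.

These results concern statistical accuracy. We do not claim an efficient algorithm for Step 2.2, and we have not optimized the logarithmic factors. Densities with power-type poles, for which $\alpha<1$, are not covered.

## Appendix

Let $\|g\|_s$ be the maximum of the supremum norms on $\mathbb R$ of $g,\dots,g^{(k)}$ and the $(s-k)$-Hölder constant of $g^{(k)}$, where $k=\lceil s\rceil-1$. Then $\|g\|_{s'}\le2\|g\|_s$ for $s'\le s$. We take $A\ge3$ large enough that the uniform law on the unit ball satisfies **C1**.

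**C1.** On the unit ball, $X$ has a density $w$ with $A^{-1}\le w\le A$ and $|w(x)-w(x')|\le A\|x-x'\|^{1/2}$.

**C2.** $\|g_0\|_s\le A$ and $\max_{|u|\le1/4}|g_0'(u)|\ge A^{-1}$.

**C3.** $H(1)\ge A^{-1}$, and $H(t)^2/t\le AH(r)^2/r$ for $0<t\le r\le1$.

**C4.** For all $t,b>0$, the function $f(\cdot+t)-bf$ has at most $A$ sign changes. Also $P(|\varepsilon|>y)\le Ay^{-1/A}$ for $y\ge1$.

**Remark:** Nothing is assumed about $X$ outside the ball. By **C2**, there are $|u_0|\le1/4$ and a constant $c_1\in(0,1/8]$ such that

$$g_0'\text{ has constant sign and }|g_0'|\ge1/(2A)\quad\text{on }[u_0-2c_1,u_0+2c_1]. \tag{A.1}$$

Write $f_\sigma=f*\kappa_\sigma$, and let $F_\sigma$ be its law. The density $f_\sigma$ is positive and continuously differentiable, with $|f_\sigma'|\le f_\sigma/\sigma$.

**Lemma 1.** Under **C3**, for $0<r\le1$ and $t\in\mathbb R$,

$$H(t)\le CH(r)\big\{(|t|/r)^{1/2}+|t|/r\big\},\qquad cr^2\le H(r)^2\le Cr,\qquad \|\sqrt f-\sqrt{f_r}\|_2\le CH(r).$$

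Moreover, $nr_n^{1/s}H(r_n)^2=1$ and $cn^{-s/(s+1)}\le r_n\le Cn^{-s/(2s+1)}$.

**Proof.** The function $H$ is even, continuous, subadditive and at most $\sqrt2$. For $|t|\le r$ the first bound is **C3**. Otherwise use $H(t)\le kH(t/k)$ with $k=\lceil|t|/r\rceil$. Taking $t=1$ gives $H(r)\ge cr$, and **C3** gives $H(r)^2\le2Ar$. Convexity of the squared Hellinger distance gives $\|\sqrt f-\sqrt{f_r}\|_2^2\le\int H(t)^2\kappa_r(t)\,dt\le CH(r)^2$. The claims on $r_n$ follow from these bounds and continuity. ∎

The next lemma combines smoothed Fisher information (Gupta et al., 2022) with a reduction to level sets (Bhatt et al., 2021; Compton and Valiant, 2025).

**Lemma 2.** Assume **C3**. Let $R\in\mathcal R$ and $\sigma=\ell^2R$. There are a set $S$ and numbers $\lambda>0$, $v\le1$ such that $\psi_R=\psi_{S,\sigma}$ and $\Psi(t)=E\psi_R(\varepsilon+t)$ have the following properties.

(i) $0\le\psi_R\le1$, $R|\psi_R'|\le\psi_R$, and $\psi_R'$ is $n^2$-Lipschitz.

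(ii) On $[-4R,4R]$ we have $\Psi\le v$, and $\Psi'$ has constant sign with $|\Psi'|\ge\lambda$. In particular, $\lambda R\le v$.

(iii) If $R\ge r_n$, then

$$\frac{n\lambda^2}{v}\ge\frac{c}{\ell^3R\,r_n^{1+1/s}}. \tag{A.2}$$

Under **C4**, $S$ can be taken to be an interval with endpoints in $n^{-4}\mathbb Z\cap[-2n^{3A},2n^{3A}]$.

**Proof.** Part (i) holds for every $S$, because $|\kappa_\sigma'|\le\kappa_\sigma/\sigma$ and $\sigma^2\psi_R''=\psi_R-1_S$ almost everywhere.

Put $\chi=\sigma f_\sigma'/f_\sigma\in[-1,1]$. For a large constant $K$, **C3** and Lemma 1 give

$$H_{f_\sigma}(K\sigma)\ge H(K\sigma)-CH(\sigma)\ge(\sqrt{K/A}-C)H(\sigma)\ge H(\sigma).$$

Since $H_{f_\sigma}(K\sigma)^2\le(K^2/4)\int\chi^2dF_\sigma$, it follows that

$$cH(\sigma)^2\le\int_0^12\beta F_\sigma(|\chi|>\beta)\,d\beta\le n^{-4}+4\ell\sup_\beta\beta^2F_\sigma(|\chi|>\beta).$$

Here $H(\sigma)^2\ge cn^{-2}$. Thus there are $\beta\in(0,1]$, a sign, and a set $S=\{\pm\chi>\beta\}$ such that

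$$\pm\chi\ge\beta\text{ on }S,\qquad \beta^2v_0\ge cH(\sigma)^2/\ell,\qquad\text{where }v_0=F_\sigma(S). \tag{A.3}$$

Suppose now that **C4** holds. The Laplace density is a Pólya frequency function, so convolution with it does not increase the number of sign changes of an integrable function (Karlin, 1968, Chapter 5). Hence $f_\sigma(\cdot+t)-e^{bt}f_\sigma$ has at most $A$ sign changes for every real $b$. Dividing by $t$ and letting $t\downarrow0$ gives the same for $f_\sigma'-bf_\sigma$.

Therefore $S$ is covered by at most $A+1$ intervals on which $\pm\chi\ge\beta$. Take the most probable one, intersect it with $[-2n^{3A},2n^{3A}]$, and round its endpoints inward. Truncation and rounding remove mass at most $Cn^{-3}$, by the tail bound and $f_\sigma\le1/(2\sigma)$. This is negligible against $cH(\sigma)^2/\ell$, so the resulting interval satisfies (A.3).

It remains to deduce (ii) and (iii) from (A.3). We have $\sigma|\Psi'(0)|\ge\beta v_0$, and $\Psi(t)\le ev_0$ for $|t|\le\sigma$. Also

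$$\sigma^2\Psi''(t)=F_\sigma(S-t)-P(\varepsilon\in S-t).$$

By Lemma 1, the square roots of these two probabilities differ by at most $CH(\sigma)$. Thus, for $|t|\le\sigma$,

$$\sigma^2|\Psi''(t)|\le C\{H(\sigma)\sqrt{v_0}+H(\sigma)^2\}\le C\ell\beta v_0 .$$

Since $4R=4\sigma/\ell^2$, part (ii) holds with $\lambda=\beta v_0/(2\sigma)$ and $v=\min(1,ev_0)$. Finally, by (A.3) and **C3**,

$$\frac{n\lambda^2}{v}\ge\frac{cnH(\sigma)^2}{\ell\sigma^2}\ge\frac{cnH(r_n)^2}{\ell\sigma r_n},$$

which is (A.2). ∎

From now on put $\rho=r_n\ell^6$.

**Lemma 3.** Assume **C1–C3** and $\gamma_0\in\Gamma$. Suppose that $|\mathcal T|\le n^C$ and that $\mathcal T$ contains $\mathcal T_f$ for some choice of the scores in Lemma 2. With probability at least $1-C/n$, Step 2.2 returns a pair with

$$\|\hat m-m_0\|_{\rm osc}\le\rho,\qquad d(\tilde\gamma,\gamma_0)\le C\rho.$$

**Proof.** Every union bound below has polynomially many terms.

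*The true pair is admissible.* Its residuals are the $\varepsilon_i$. Put $\mu=E\psi(\varepsilon)$. Conditionally on the covariates, Bernstein's inequality gives, with probability at least $1-1/n$,

$$|M_B(\psi)-\mu|\le C(\sqrt{\mu\ell/N_B}+\ell/N_B)\quad\text{for all }B,\psi.$$

Hence $|\sqrt{M_B(\psi)}-\sqrt\mu|\le C\sqrt{\ell/N_B}$, and (2.1) holds. Let $s'$ be the largest grid value not exceeding $s$. Then $\tilde s\ge s'\ge s-1/\ell$, so that $\|\tilde g\|_{s'}\le4A$ and $\|\tilde g\|_\infty\le2A$.

*Geometry of a candidate.* Let $(\gamma,g)$ be any pair with $\gamma\in\Gamma$ and these two norm bounds. Put $\Delta(x)=m_0(x)-g(x^\top\gamma)$ and $R_0=\|\Delta\|_{\rm osc}\le6A$. Write $\gamma_0=\gamma\cos\phi+\nu\sin\phi$, with $\nu\perp\gamma$ a unit vector and $\sin\phi\ge0$. Comparing $\Delta$ at $u_0\gamma_0$ and $u_0\gamma_0+c_1\nu$, and using (A.1), we get

$$d(\gamma,\gamma_0)\le2\sin\phi\le CR_0. \tag{A.4}$$

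It thus suffices to show that no pair with $R_0>\rho$ is admissible.

For such a pair, decompose $\Delta(x)=b_\gamma(x)+\delta(x^\top\gamma)$, where

$$b_\gamma(x)=m_0(x)-g_0(x^\top\gamma\cos\phi),\qquad \delta(u)=g_0(u\cos\phi)-g(u).$$

The function $b_\gamma$ does not depend on $g$. By (A.4), its derivatives orthogonal to $\gamma$ are at most $CR_0$. Its derivative along $\gamma$ on the unit ball is at most $CR_0^{\min(1,s-1)}\le CR_0^{1-1/s}$.

Let $h_0=\{R_0/(6A)\}^{1/s}/2$ and $|u|\le1/2$. On $[u-h_0,u+h_0]$, the Taylor polynomial of $\delta$ at $u$ has error at most $Ch_0^{s'}\le CR_0$, and derivative error at most $CR_0/h_0$. One half of this interval lies in $[-1/2,1/2]$, where $\delta(u')=\Delta(u'\gamma)$ oscillates by at most $R_0$. Equivalence of norms on polynomials of bounded degree gives

$$|\delta'|\le CR_0/h_0\quad\text{on }[u-h_0,u+h_0].$$

Let $R$ be the largest element of $\mathcal R$ not exceeding $R_0$, and take $\psi_R,\Psi,\lambda,v$ from Lemma 2. By the intermediate value theorem there are cell centres $x_1,x_2$ with $\Delta(x_1)-\Delta(x_2)=R+O(n^{-3})$. Take cells $B_1,B_2$ around them, with $\eta$ a small constant multiple of $R/R_0$ and $h=\eta h_0$, both rounded down to powers of two. On each cell, the oscillation of $b_\gamma$ and the total variation of $\delta$ are at most $C\eta R_0\le R/16$.

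By **C1**, $P(X\in B_j)\ge cR^{1/s}(R/R_0)^p$. Either $R>R_0/2>\rho/2$, or $R\ge\ell^{-3}/2$. In both cases (A.2) and Lemma 1 give $nP(X\in B_j)\lambda^2R^2/v\ge c\ell^3$. Since $\lambda^2R^2/v\le1$, Chernoff's inequality, applied to all cells with $nP(X\in B)\ge\ell^2$, yields

$$N_{B_j}\lambda^2R^2/v\ge c\ell^3,\qquad j=1,2. \tag{A.5}$$

*Concentration, uniformly in $g$.* Consider all triples $(\gamma,B,R)$ such that $|b_\gamma-b_\gamma(x_B)|\le R$ on $B$. Order the observations in $B$ by $X_i^\top\gamma$, put $b_i=b_\gamma(X_i)-b_\gamma(x_B)$, and let

$$S_k(t)=\sum_{i\le k}\{\psi_R(\varepsilon_i+b_i+t)-\Psi(b_i+t)\},\qquad |t|\le2R.$$

Given the covariates, the summands of $S_k$ and of $RS_k'$ are independent, centred and bounded, with variances at most $v$. Apply Bernstein's inequality on a $t$-grid of mesh $n^{-4}$, and use Lemma 2(i) between grid points. With probability at least $1-1/n$, for all these triples,

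$$\sup_{k,t}\{|S_k(t)|+R|S_k'(t)|\}\le C(\sqrt{N_Bv\ell}+\ell). \tag{A.6}$$

Return to the candidate, and let $a\in n^{-4}\mathbb Z$ be nearest to $\Delta(x_2)$. In $B_j$, the residual minus $a$ equals $\varepsilon_i+b_i+t_i$, where $t_i=\delta(X_i^\top\gamma)+b_\gamma(x_j)-a$. Here $|t_i|\le2R$ and $\sum_i|t_{i+1}-t_i|\le R$. With $N=N_{B_j}$, summation by parts gives

$$\sum_{i\le N}\{S_i(t_i)-S_{i-1}(t_i)\}=S_N(t_N)-\sum_{k<N}\{S_k(t_{k+1})-S_k(t_k)\}.$$

By (A.6) this is at most $C(\sqrt{Nv\ell}+\ell)$ in absolute value.

Let $M_j=M_{B_j}\{\psi_R(\cdot-a)\}$. By (A.5) and $\lambda R\le v$, $M_j$ is within $C\lambda R/\ell$ of the average of $\Psi\{\Delta(X_i)-a\}$ over $B_j$. The values of $\Delta$ on the two cells are at least $R/2$ apart. So Lemma 2(ii) gives $|M_1-M_2|\ge\lambda R/4$ and $M_j\le2v$. Therefore

$$|\sqrt{M_1}-\sqrt{M_2}|\ge\frac{c\lambda R}{\sqrt v}\ge\frac{c\ell^{3/2}}{\sqrt{\min(N_{B_1},N_{B_2})}},$$

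which violates (2.1). ∎

**Proof of Theorem 2.1.** We use only the properties of $\mathcal T$ assumed in Lemma 3.

The procedure ignores responses with $\|X_i\|>1$. Replace $\gamma_0$ by a nearest point of $\Gamma$. By Lemma 1, the law of the remaining data changes by at most $Cn^{-2}$ in squared Hellinger distance, and so by at most $C/n$ in total variation. The losses change by $O(n^{-3})$, whereas $\theta_n\ge c/n$. We may thus assume $\gamma_0\in\Gamma$ and prove (2.2) without the factors 2.

Condition on a first half for which the conclusion of Lemma 3 holds. This gives the first bound. After replacing $(\gamma_0,g_0)$ by $(-\gamma_0,g_0(-\cdot))$ if necessary, $\|\tilde\gamma-\gamma_0\|\le C\rho$. Evaluating $\hat m-m_0$ at $u\tilde\gamma$ gives $a\in n^{-4}\mathbb Z$, with $|a|\le4A$, such that

$$|g_0(u)-\tilde g(u)-a|\le C\rho\qquad(|u|\le1/2). \tag{A.7}$$

Fix a candidate $\gamma$. Condition also on which observations are kept and on their $U_i$. The $Z_i$ are then independent, with densities proportional to $w(U_i\gamma+z)$ on a fixed ball in $\gamma^\perp$. By **C1**, their variances in every direction of $\gamma^\perp$ are at least $c$, and their means $\mu_i$ satisfy

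$$\sum_{\text{pairs}}\|\mu_i-\mu_j\|^2\le C\sum_{\text{pairs}}|U_i-U_j|\le C. \tag{A.8}$$

*The true index is accepted.* For $\gamma=\gamma_0$, condition further on the errors, which fixes all $W_i$. By (A.8) and the Cauchy–Schwarz inequality, $\|ET\|\le C\sqrt V$. Hoeffding's inequality gives $\|T-ET\|\le C\sqrt{V\ell}$ for all $\psi$ and $J$, with probability at least $1-1/n$. Hence $\gamma_0\in\hat\Gamma$.

*Distant candidates are rejected.* Let $\theta=\|\gamma-\gamma_0\|\ge\theta_n\ell^6$, and note that $\theta\le2\ell^{-4}$. By (A.7), there is $R\in\mathcal R$ with $\max(\theta,\rho)\le R\le C\max(\theta,\rho)$ such that

$$D(x)=m_0(x)-\tilde g(x^\top\gamma)-a$$

satisfies $|D|\le R$ on the region kept in Step 2.3. Use the score $\psi=\psi_R(\cdot-a)$. Since $\lambda\theta\le v$, (A.2) gives

$$nv\ge\frac{n\lambda^2\theta^2}{v}\ge\frac{c\theta^2}{\ell^3\max(\theta,\rho)\,r_n^{1+1/s}}\ge c\ell^3. \tag{A.9}$$

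Let $J$ be the run of pairs whose two index values lie within $c_1$ of $u_0$. It has at least $cn$ pairs, except with probability $e^{-cn}$. Write $\gamma_0=\gamma\cos\phi+\nu\sin\phi$ as before, and put $z_i=\nu^\top Z_i$. Here $\sin\phi\ge\theta/2$.

For observations in $J$, $E\{\psi(W_i)\mid X_i\}=\Psi\{D(X_i)\}$ depends only on $(U_i,z_i)$. By (A.1) and Lemma 2(ii), its derivative in $z_i$ has modulus at least $c\lambda\theta$ and a sign that does not depend on $i$. The conditional covariances $\mathrm{Cov}\{\psi(W_i),z_i\}$ therefore share that sign and have modulus at least $c\lambda\theta$.

The mean of a summand of $\nu^\top T$ is the sum of two such covariances and the term

$$\{E\psi(W_i)-E\psi(W_j)\}\,\nu^\top(\mu_i-\mu_j).$$

By (A.8), these last terms total at most $Cv\sqrt n$. The summands of $\nu^\top T$ are independent and bounded by one, with second moments at most $2v$. Those of $V$ lie in $[0,1]$ and have means at most $2v$. Bernstein's inequality, a union bound over $\Gamma$ and (A.9) give, with probability at least $1-C/n$,

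$$\|T\|\ge cn\lambda\theta-C\sqrt{nv\ell}\ge c\ell^{3/2}\sqrt{nv},\qquad V\le Cnv$$

for all such candidates. None of them belongs to $\hat\Gamma$. ∎

Bobkov et al. (2014) bounded the Fisher information of a convolution of three densities by their total variations. We need a bound for two factors that uses only Hellinger moduli. The proof is a Marchaud-type telescoping argument, stopped separately at each point.

**Lemma 4.** Let $f$ be a density on $\mathbb R$ and $q$ a density on $\mathbb R\times\mathbb R^k$. Let $H_q(t)$ be the Hellinger distance between $q$ and its shift by $t$ in the first argument. Suppose that $G(y,\omega)=\int f(y-t)q(t,\omega)\,dt$ is positive and differentiable in $y$. Then, for $r>0$ and $t_j=2^{-j}r$,

$$\left\{\iint\frac{(\partial_yG)^2}{G}\right\}^{1/2}\le C\left\{\frac{H_f(r)}r+\sum_{j\ge0}\frac{H_f(t_j)H_q(t_j)}{t_j}\right\},$$

where $C$ is an absolute constant.

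**Proof.** Suppress $\omega$. Write $\nabla_tf=f(\cdot+t/2)-f(\cdot-t/2)$ and

$$E_t=(\nabla_t\sqrt f)^2*(\nabla_t\sqrt q)^2,\qquad\text{so that}\quad \iint E_t=H_f(t)^2H_q(t)^2.$$

The second difference of $G$ equals $\nabla_tf*\nabla_tq$. Factoring the differences of squares and applying the Cauchy–Schwarz inequality gives

$$|G(y+t)-2G(y)+G(y-t)|\le2\sqrt{E_t(y)}\,\sqrt{G(y+t)+2G(y)+G(y-t)}. \tag{A.10}$$

Fix $y$, and call $j$ *good* if $G(y+t_j)+G(y-t_j)\le4G(y)$. All large $j$ are good. Let $j_0$ be the smallest index from which on all indices are good, and put $Q_j=\{G(y+t_j)-G(y)\}/t_j$. For $j>j_0$, (A.10) at the point $y+t_j$ yields

$$|Q_j-Q_{j-1}|\le C\sqrt{G(y)E_{t_j}(y+t_j)}\,/\,t_j .$$

If $j_0=0$, then $|Q_0|\le3\sqrt{G(y)}\,|\sqrt{G(y+r)}-\sqrt{G(y)}|/r$.

If $j_0\ge1$, put $t=t_{j_0-1}$ and $\Sigma=G(y+t)+G(y-t)>4G(y)$. Then (A.10) gives $\Sigma/2\le2\{3\Sigma E_t(y)/2\}^{1/2}$, whence $G(y)\le6E_t(y)$. So

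$$|Q_{j_0}|\le3G(y)/t_{j_0}\le C\sqrt{G(y)E_t(y)}\,/\,t.$$

Since $G'(y)=Q_{j_0}+\sum_{j>j_0}(Q_j-Q_{j-1})$, in both cases

$$\frac{|G'(y)|}{\sqrt{G(y)}}\le C\,\frac{|\sqrt{G(y+r)}-\sqrt{G(y)}|}{r}+C\sum_{j\ge0}\frac{\sqrt{E_{t_j}(y)}+\sqrt{E_{t_j}(y+t_j)}}{t_j}.$$

Take $L^2$ norms in $(y,\omega)$. The first numerator has norm at most $H_f(r)$, by convexity. ∎

**Proof of Theorem 2.2.** Put $r=r_n$ and $h=r^{1/s}$, so that $nhH(r)^2=1$. Let $K$ be a smooth function with $0\le K\le1$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For a small constant $c_0$, all the links

$$g_\xi(u)=\sin u+r\sum_k\xi_kK(u/h-k),\qquad |\xi_k|\le c_0,$$

satisfy **C2**.

*The regression function.* Fix the index, and compare $\sin u$ with $\sin u+c_0rK(u/h)$. The two regression functions are at distance $c_0r$. By **C3**, the squared Hellinger distance of the samples is at most $Cc_0nhH(r)^2=Cc_0$. For small $c_0$ their total variation distance is at most $1/4$. Le Cam's two-point argument proves the first claim.

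*The index.* Replace $f$ by $f_*=f*\kappa_{n^{-3}}$. By Lemma 1, this changes every sample law by at most $C/n$ in total variation. Moreover,

$$H_{f_*}(t)\le\min\{H(t),\,n^3|t|\}. \tag{A.11}$$

Let the $\xi_k$ be independent and uniform on $[-c_0,c_0]$. Let $P_\theta$ be the sample law with index $\gamma_\theta=(\cos\theta,\sin\theta,0,\dots,0)^\top$, averaged over $\xi$. We bound the Fisher information $I(\theta)$ of this family.

Put $U_i=X_i^\top\gamma_\theta$ and $z_i=X_i^\top\partial_\theta\gamma_\theta$. Let $L_\xi(y)=\prod_jf_*\{y_j-g_\xi(U_j)\}$. The score for $\theta$ is

$$-\sum_iz_i\,\frac{E_\xi\{g_\xi'(U_i)\,\partial_{y_i}L_\xi(Y)\}}{E_\xi L_\xi(Y)} .$$

Given all $U_j$ and $Y_j$, the $z_i$ are independent, symmetric and bounded by one. The cross terms vanish, and

$$I(\theta)\le\sum_iE_U\int\frac{[E_\xi\{g_\xi'(U_i)\,\partial_{y_i}L_\xi\}]^2}{E_\xi L_\xi}\,dy. \tag{A.12}$$

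Fix $i$ and $U_1,\dots,U_n$, and choose $k$ with $|U_i/h-k|\le1/2$. The $k$th bump has value one and derivative zero at $U_i$. So $g_\xi'(U_i)$ is bounded and does not depend on $\xi_k$. By the Cauchy–Schwarz inequality, the integral in (A.12) is at most $C$ times the average, over the other coefficients, of

$$\int\frac{(\partial_{y_i}G)^2}{G}\,dy,\qquad G=E_{\xi_k}L_\xi .$$

Up to a translation in $y_i$, $G$ has the form in Lemma 4. Its factors are $f_*$ and the joint density $q$ of $r\xi_k$ and $(Y_j)_{j\ne i}$.

Let $N_i$ count the $j\ne i$ with $|U_j-U_i|\le2h$. Only these observations depend on $\xi_k$. Let $0<t\le r$. Shifting $r\xi_k$ by $t$ changes its uniform density by at most $Ct/r$ in squared Hellinger distance. By **C3**, it changes the conditional law of each of these $N_i$ observations by at most $A(t/r)H(r)^2$. Hence

$$H_q(t)^2\le C\Lambda_i\,t/r,\qquad \Lambda_i=1+N_iH(r)^2,\qquad E\Lambda_i\le C.$$

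In Lemma 4, each of the $O(\ell)$ terms with $t_j\ge n^{-10}$ is now at most $C\sqrt{\Lambda_i}H(r)/r$, again by **C3**. By (A.11), the other terms total at most $C\sqrt{\Lambda_i/r}\,n^{-2}$, which is at most $C\sqrt{\Lambda_i}H(r)/r$ by Lemma 1. Therefore

$$I(\theta)\le Cn\ell^2H(r)^2/r^2=C\ell^2/\theta_n^2 .$$

The Hellinger distance between $P_0$ and $P_\theta$ is at most $|\theta|\sup\sqrt I/2$. Taking $\theta=c\theta_n/\ell$ makes their total variation distance at most $1/4$. Restoring $f$ and applying Le Cam's argument to the two mixtures proves the second claim. ∎

**Proof of Theorem 3.1.** Under **C4**, choose the sets in Lemma 2 to be intervals. Their translates by $a\in n^{-4}\mathbb Z$, $|a|\le4A$, are among the intervals defining $\mathcal T_0$. Thus $\mathcal T_0\supset\mathcal T_f$ and $|\mathcal T_0|\le n^C$, and the proof of Theorem 2.1 applies. That proof shows that $\hat\Gamma$ contains the grid approximation to $\pm\gamma_0$, and no point at distance $\theta_n\ell^6$ or more from it. ∎

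**Lemma 5.** Let $f$ be unimodal with mode $0$ and $f\le B$, where $B\ge1$. Suppose that on one of the intervals $[-1/B,0]$ and $[0,1/B]$, $f\ge1/B$ and $\sqrt f$ is $B$-Lipschitz. Then **C3** holds with $A$ depending only on $B$.

**Proof.** The Hellinger distance dominates the total variation distance, so $H(t)\ge t/B^2$ for $0<t\le1$.

Let $d_-$ and $d_+$ be the increments over $[y,y+t]$ of the monotone functions $\sqrt{f(\min(\cdot,0))}$ and $\sqrt{f(\max(\cdot,0))}$. Put $\bar H(t)^2=\int(d_-^2+d_+^2)\,dy$. The two increments have opposite signs, and their sum is the increment of $\sqrt f$. So $H\le\bar H$.

By monotonicity, $\bar H$ is non-decreasing and $\bar H(jt)^2\ge j\bar H(t)^2$ for integers $j\ge1$. Hence

$$H(t)^2\le2(t/r)\bar H(r)^2\qquad(t\le r).$$

It remains to show that $\bar H(r)\le C_BH(r)$. Both increments are non-zero only for $y\in[-r,0]$. If $r\le1/B$, one of them is at most $Br$ there, so $\bar H(r)^2\le2H(r)^2+3B^2r^3$. If $1/B<r\le1$, use $\bar H(r)^2\le2rf(0)\le2B$. In both cases the lower bound on $H$ completes the proof. ∎

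**Proof of Theorem 3.2.** Fix a compactly supported unimodal density $f^\circ$ with mode $0$ and Lipschitz square root, which is positive, linear and strictly decreasing on $[1,2]$. Divide $[1,2]$ into an even number $k$ of equal cells.

On the $j$th cell, replace $f^\circ$ by the step function that drops from its left endpoint value to its right endpoint value at relative position $\tau_j\in(0,1)$. Impose $\tau_{2j}=1-\tau_{2j-1}$, which preserves the total mass. The resulting densities $f^\tau$ form $\mathcal F_n$. They are unimodal with a common compact support, and satisfy **C3** by Lemma 5. Each $\sqrt{f^\tau}$ has $k$ downward jumps of size at least $c/k$ on its decreasing side. Hence

$$H_{f^\tau}(t)^2\ge ct/k\quad(0<t\le1),\qquad r_n\le C(k/n)^{s/(s+1)}.$$

Let the $\tau_{2j-1}$ be independent and uniform, so that $Ef^\tau=f^\circ$. For an independent copy $\tau'$, let $\zeta_j$ be the integral of $(f^\tau-f^\circ)(f^{\tau'}-f^\circ)/f^\circ$ over the $j$th pair of cells. These variables are independent, centred and bounded by $Ck^{-3}$. By Hoeffding's lemma,

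$$1+\chi^2\big\{E(f^\tau)^{\otimes n},(f^\circ)^{\otimes n}\big\}=E\Big(1+\sum_j\zeta_j\Big)^n\le\prod_jEe^{n\zeta_j}\le\exp(Cn^2k^{-5}).$$

Take $k$ to be a large constant multiple of $n^{2/5}$. This gives the stated bounds on $r_n$ and $\theta_n$. Also, for each index and link, the mixture of sample laws is within $1/8$ in total variation of the sample law under $f^\circ$.

Under $f^\circ$ we have $H(t)\asymp t$. With the link $\sin u$, two indices at distance $cn^{-1/2}$ give sample laws within $1/4$ of each other. So do the two links in the first part of the proof of Theorem 2.2, which are now at distance $cn^{-s/(2s+1)}$. In each case the corresponding mixtures are within $1/2$, and Le Cam's argument applies. ∎

**Proof of Proposition 4.1.** A log-concave density has a monotone shift likelihood ratio, so $f(\cdot+t)-bf$ changes sign at most once. Chebyshev's inequality gives the tail bound. Thus **C4** holds.

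For **C3**, take $f$ upper semicontinuous, translate its mode to $0$, and put $M=f(0)$. If the variance is $\sigma_0^2$, then $1/8\le M\sigma_0\le1$ (Lovász and Vempala, 2007, Lemma 5.5). Let $a=1/(3M)$. If both $f(a)$ and $f(-a)$ were at most $M/e$, log-concavity would give $\int f\le2aM(1+e^{-1})<1$. Hence $f\ge M/e$ on an interval of length $a$ adjacent to the mode. On the half of that interval nearer to the mode, concavity bounds the slope of $\log f$ by $2/a$. Lemma 5 now applies. ∎
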